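# The stochastic EM algorithm: The critical fraction of missing data

Claude

*Autonomous unpublished manuscript*

Nielsen (2000) showed that a draw from the stationary distribution of the stochastic EM algorithm is asymptotically normal, with less than 50% more variance than the maximum likelihood estimator. His theorem assumes that the draw is tight at rate $\sqrt n$. We determine how much information may be missing before this assumption can fail.

We consider smooth, light-tailed, identifiable models on a compact convex parameter set, whose limiting log-likelihood takes finitely many values at the fixed points of EM and has at most $k$ false local maxima. Let $\lambda_k$ solve $\lambda=\{1-(1-1/e)\lambda\}^k$. Tightness holds if the fraction of missing Kullback–Leibler information is below $\lambda_k$. For every $k\ge1$ and $\lambda\in(\lambda_k,1)$ we construct a one-parameter model, with observations deleted completely at random with probability $\lambda$, in which the stationary distribution concentrates at the worst local maximum. Since $\lambda_k\to0$, no positive fraction of missing data is safe in all models. For the version of the algorithm that averages several maximizers, one false maximum can cause inconsistency at any positive fraction.

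*Keywords:* EM algorithm; incomplete observations; large deviations; local maxima; tightness

## 1. Introduction

The stochastic EM (StEM) algorithm of Celeux and Diebolt (1985) fills in missing data by simulation and refits the model, over and over again. Its iterates form a Markov chain, and estimation is based on the stationary distribution of that chain. One attraction of the method is that the chain can leave a false local maximum of the likelihood. It can also leave the correct one, so we need to know where it spends its time.

The general large-sample result is Theorem 2 of Nielsen (2000), which identifies the limit of the stationary distribution provided the normalized distributions are tight. His Proposition 3 verifies tightness when the EM map is a global contraction, and so has a single fixed point. Celeux and Diebolt (1993) treated mixing proportions, where the log-likelihood is concave. The convergence theorem of Chan and Ledolter (1995) is local, and Ip (2002) deals with ergodicity. These results do not cover false maxima that survive as the sample size grows, which occur even in normal mixtures (Jin *et al.* 2016).

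One might hope that such maxima are harmless when little is missing. The local theory points this way: the efficiency loss is governed by the fraction of missing information, and Nielsen (2000, Section 5.1) suggests the fraction of incomplete observations as a practical bound on it. Similar results exist for models retrained on a mixture of real and simulated data, which is the StEM algorithm with some observations entirely missing. Bertrand *et al.* (2024) prove local stability when the simulated share is small. For a different scheme, in which simulated data accumulate, Barzilai and Shamir (2025) prove consistency of suitably chosen roots and give counterexamples in non-smooth models.

We show that the hope is justified up to an explicit threshold and no further. Put

$$\kappa=\kappa(\lambda)=1-\lambda+\lambda/e,$$

and let $\lambda_k$ be the unique root in $(0,1]$ of

$$\lambda=\kappa(\lambda)^k. \tag{1}$$

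Among models that satisfy the regularity conditions of Section 2.2 and have at most $k$ false maxima, $\lambda_k$ is the critical fraction of missing information. We have $\lambda_0=1$, $\lambda_1=e/(2e-1)\approx0.613$, $\lambda_2\approx0.483$ and $\lambda_{10}\approx0.221$, and

$$\lambda_k\sim\frac{e}{e-1}\,\frac{\log k}{k}\qquad(k\to\infty).$$

The threshold does not depend on the dimension of the parameter or on the heights of the maxima.

Our method belongs to the theory of small random perturbations (Freidlin and Wentzell 1998; Kifer 1990). It is well known there that a noisy descent method need not favour the global optimum; see Azizian *et al.* (2024) for stochastic gradient descent. That theory describes the favoured point of a given system through a variational problem. Our task is to find the worst case of this problem over all incomplete data models.

### 1.1. The algorithms

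Let $X_1,\dots,X_n$ be independent with density $f_{\theta_0}$, and suppose that only a function $Y_i$ of each $X_i$ is observed. From the current value $\theta$, the StEM algorithm draws independent $\tilde X_i\sim\mathscr L_\theta(X\mid Y=y_i)$ and moves to a global maximizer of $\theta'\mapsto\sum_i\log f_{\theta'}(\tilde X_i)$. Ties are broken by any fixed measurable rule. We write $\pi_n$ for the stationary distribution given the data, and $\tilde\theta_n$ for a draw from it.

Nielsen (2000, Section 4.2) gives three ways of using a fixed number $m$ of imputations per observation.

- The *Monte Carlo* version maximizes the average of $m$ simulated log-likelihoods at each iteration.
- The *multiple maximization* version averages their $m$ maximizers at each iteration.
- The *multiple chains* estimator averages $m$ independent copies of $\tilde\theta_n$.

He shows that the three have the same limit distribution when each is tight.

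### 1.2. Outline of paper

Section 2 contains the assumptions and the large deviations of one iteration. In Section 3 we prove tightness and asymptotic normality below $\lambda_k$ (Theorem 1). Section 4 gives the example showing that $\lambda_k$ cannot be increased (Theorem 2). Both theorems also cover the Monte Carlo and multiple chains estimators. In Section 5 we show that multiple maximization has no positive threshold once a false maximum is allowed (Theorem 3). Section 6 discusses the scope of the results.

## 2. Preliminaries

### 2.1. Notation

Let $h_\theta$ be the density of $Y$, and let $\mathrm E_0$ denote expectation under $\theta_0$. The observed data maximum likelihood estimator is $\hat\theta_n$. The complete and observed information matrices at $\theta_0$ are $V$ and $I$, and $F=(V-I)V^{-1}$. Probabilities for the simulations, given the data and the current value $\theta$, are written $\tilde P_\theta$.

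Define the Kullback–Leibler divergences

$$D(\theta)=\mathrm{KL}(h_{\theta_0}\|h_\theta),\qquad D_X(\theta)=\mathrm{KL}(f_{\theta_0}\|f_\theta).$$

Thus $-D$ is the limiting log-likelihood. A *false maximum* is a local minimum point of $D$ on the parameter set $\Theta$, strict or not, other than $\theta_0$.

We say that *the missing fraction is at most $\lambda$* if

$$D(\theta)\ge(1-\lambda)D_X(\theta)\qquad\text{for all }\theta\in\Theta. \tag{2}$$

This is the global form of the requirement that the eigenvalues of $F$ be at most $\lambda$. It holds if the missingness mechanism is free of $\theta$ and each observation, whatever its value, is recorded completely with probability at least $1-\lambda$. Indeed, $D$ is the integral of the non-negative function $h_{\theta_0}\log(h_{\theta_0}/h_\theta)-h_{\theta_0}+h_\theta$, and the complete records alone contribute at least $(1-\lambda)D_X$.

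Let $\mathscr C$ be the space of continuous functions on $\Theta$ with the supremum norm. The following are elements of $\mathscr C$:

$$l_x(\cdot)=\log\frac{f_\cdot(x)}{f_{\theta_0}(x)},\qquad \tilde\xi=\frac1n\sum_{i=1}^n l_{\tilde X_i},\qquad Q_\theta=\mathrm E_0\,\mathrm E_\theta(l_X\mid Y).$$

For $\xi\in\mathscr C$, let $M(\xi)$ be the set of maximizers of $\xi$. The graph of $M$ is closed. The StEM algorithm moves to a point of $M(\tilde\xi)$, and we call $\theta$ a *fixed point* if $\theta\in M(Q_\theta)$. We abbreviate $Q_{\theta_0}=-D_X$ to $Q_0$.

### 2.2. Assumptions

The following conditions are together called Assumption A.

**Assumption A1.** *The set $\Theta\subset\mathbb R^d$ is compact and convex, and $\theta_0$ is an interior point. The function $\log f_\theta(x)$ is three times continuously differentiable near $\Theta$. On $\Theta$ its derivatives of orders one to three are bounded in norm by a function $\bar l(x)$ with $\mathrm E_0e^{t\bar l(X)}<\infty$ for all $t$.*

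**Assumption A2.** *$D(\theta)>0$ for $\theta\ne\theta_0$, and $I$ is non-singular.*

**Assumption A3.** *$D$ takes finitely many values on the set of fixed points.*

The moment condition holds for smooth positive models on a finite sample space. It also holds for normal location mixtures with known covariance and weights bounded away from zero. Interior fixed points are stationary points of $D$, so A3 is a mild finiteness condition. By standard theory, A1 and A2 imply that $\hat\theta_n\to\theta_0$ almost surely and that $\sqrt n(\hat\theta_n-\theta_0)\to N(0,I^{-1})$ in distribution.

Put $R(x)=\exp\{\bar l(x)\operatorname{diam}\Theta\}$ and $\bar R(y)=\mathrm E_0(R(X)\mid Y=y)$. By Jensen's inequality,

$$\frac1{R(x)\bar R(y)}\le\frac{\mathrm d\mathscr L_\theta(X\mid y)}{\mathrm d\mathscr L_{\theta_0}(X\mid y)}(x)\le R(x)\bar R(y). \tag{3}$$

The lower bound is a Doeblin condition. Hence all the chains in Section 1.1 are uniformly ergodic for each $n$.

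### 2.3. One iteration

We use two results from Dembo and Zeitouni (1998) about an exponentially tight sequence of distributions on a separable Banach space. First, some subsequence satisfies a large deviation principle (LDP) with a good rate function (their Lemma 4.1.23). Second, suppose that the scaled cumulant generating functions converge on the dual space to a finite, Gateaux differentiable function $\Lambda$. Then the whole sequence satisfies the LDP, and its good rate function is the convex conjugate $\Lambda^*$ (their Corollary 4.6.14).

**Lemma 1.** *There is a convex, lower semicontinuous function $\Lambda^*$ on $\mathscr C$ such that the following hold for almost every $y$-sequence. The laws of $\tilde\xi$ under $\tilde P_\theta$ are exponentially tight, uniformly in $\theta$. If $\theta_n\to\theta$, the laws under $\tilde P_{\theta_n}$ satisfy the LDP with speed $n$ and good rate function*

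$$K(\xi,\theta)=\Lambda^*(\xi)-\xi(\theta)-D(\theta). \tag{4}$$

*Moreover, $K(\xi,\theta)=0$ if and only if $\xi=Q_\theta$, and $\theta\mapsto Q_\theta$ is continuous.*

**Proof.** The function $\tilde\xi$ vanishes at $\theta_0$ and has Lipschitz constant at most $n^{-1}\sum\bar l(\tilde X_i)$. By (3), $\sup_\theta\mathrm E_\theta(e^{\bar l(X)}\mid Y)$ has moments of all orders. The exponential Markov inequality, the strong law and the Arzelà–Ascoli theorem now give uniform exponential tightness. Continuity of $Q_\theta$ follows by dominated convergence.

For a finite signed measure $\mu$ on $\Theta$, put

$$\Lambda(\mu)=\mathrm E_0\log\mathrm E_0(e^{\langle\mu,l_X\rangle}\mid Y).$$

This function is finite and Gateaux differentiable. Balls of measures are weak* compact and metrizable, and on each ball the integrand is continuous and dominated. By the uniform strong law, the scaled cumulant generating functions under $\tilde P_{\theta_0}$ therefore converge almost surely to $\Lambda(\mu)$ for all $\mu$ simultaneously. This gives the LDP under $\tilde P_{\theta_0}$ with rate $\Lambda^*$.

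Next,

$$\frac{\mathrm d\tilde P_\theta}{\mathrm d\tilde P_{\theta_0}}=e^{n\{\tilde\xi(\theta)+D_n(\theta)\}},\qquad D_n(\theta)=\frac1n\sum_i\log\frac{h_{\theta_0}(y_i)}{h_\theta(y_i)}, \tag{5}$$

and $D_n\to D$ uniformly. Applying (5) on small balls and using exponential tightness gives (4). Finally, $\Lambda(\delta_\theta)=-D(\theta)$. So $K(\xi,\theta)=0$ exactly when $\xi$ is the derivative of $\Lambda$ at $\delta_\theta$, and this derivative is $Q_\theta$. □

Since $\Lambda^*(Q_0)=0$, condition (2) says that

$$K(Q_0,\theta)=D_X(\theta)-D(\theta)\le rD(\theta),\qquad r=\frac{\lambda}{1-\lambda}. \tag{6}$$

In other words, it bounds the cost of returning to the truth in one step.

### 2.4. Wells and basins

On the convex set $\Xi=\{\Lambda^*<\infty\}$ define

$$H(\xi,\theta)=D(\theta)+K(\xi,\theta),\qquad G(\xi)=\min_\theta H(\xi,\theta)=\Lambda^*(\xi)-\max\xi .$$

The function $H$ is a form of the free energy of Neal and Hinton (1998). The minimum is attained exactly on $M(\xi)$. The function $G$ is lower semicontinuous, and the sets $\{G\le s\}$ are compact by uniform exponential tightness. The only zero of $G$ is $Q_0$.

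Call $\xi$ *critical* if $K(\xi,\theta)=0$ for some $\theta\in M(\xi)$. Such a $\theta$ is a fixed point and $G(\xi)=D(\theta)$. By A3, $G$ takes finitely many values at critical points. Call a local minimum point of $G$ on $\Xi$ a *well*.

**Lemma 2.** *If $\omega$ is a well and $\theta\in M(\omega)$, then $\omega=Q_\theta$ and $\theta$ is a local minimum point of $D$. In particular, $k$ false maxima give at most $k$ wells besides $Q_0$.*

**Proof.** By convexity, $G((1-t)\omega+tQ_\theta)\le G(\omega)-tK(\omega,\theta)$ for $0\le t\le1$. Hence $K(\omega,\theta)=0$. For $\theta'$ near $\theta$ we then have $D(\theta')\ge G(Q_{\theta'})\ge G(\omega)=D(\theta)$. □

Fix $s>0$. For each $\theta$ with $D(\theta)<s$, the set $\{H(\cdot,\theta)<s\}$ is convex and contains $Q_\theta$. Call two such parameters equivalent if their sets are joined by a finite chain of these sets in which neighbours intersect. The union $O$ of the sets belonging to an equivalence class $\Theta_O$ is an *$s$-basin*. The $s$-basins are connected and partition $\{G<s\}$, and $M(\xi)\subset\Theta_O$ for $\xi\in O$.

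Each class is open in $\Theta$, because $H(Q_\theta,\cdot)$ is continuous. As $M$ has a closed graph, each basin is therefore relatively open in $\{G<s\}$. It follows that, for any union $O$ of $s$-basins, the sets

$$O_t=O\cap\{G\le t\},\qquad t<s,$$

are compact. In particular, every basin contains a well. For a union $O$ of basins we write $\Theta_O$ for the union of their classes.

The next lemma lets us pass from critical points to wells.

**Lemma 3.** *Let $O$ be a union of $s$-basins, and let $\varphi$ be a function on $\Xi$ such that $\varphi+a\Lambda^*$ is continuous for some $a\ge0$. Suppose that for every $\xi\in O$ there is a critical $\xi^*\in O$ with $G(\xi^*)\le G(\xi)$ and $\varphi(\xi^*)\ge\varphi(\xi)$. Then $\xi^*$ can always be chosen to be a well.*

**Proof.** The function $\varphi$ is upper semicontinuous. Let $\xi^\circ$ minimize $G$ on the compact set $O_{G(\xi)}\cap\{\varphi\ge\varphi(\xi)\}$. If $\xi^\circ$ is not a well, there are $\xi_i\to\xi^\circ$ in $O$ with $G(\xi_i)<G(\xi^\circ)$. Lower semicontinuity gives $G(\xi_i)\to G(\xi^\circ)$. Hence $\Lambda^*(\xi_i)\to\Lambda^*(\xi^\circ)$ and $\varphi(\xi_i)\to\varphi(\xi^\circ)$.

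There are finitely many critical values, so the corresponding critical points satisfy $\sup_iG(\xi_i^*)<G(\xi^\circ)$. A cluster point of the $\xi_i^*$ contradicts the choice of $\xi^\circ$. □

## 3. Asymptotic results below the critical fraction

In this section Assumption A holds, the missing fraction is at most $\lambda<1$, and there are at most $k$ false maxima. We fix a $y$-sequence for which Lemma 1 holds.

### 3.1. The stationary rate function

In the stationary chain, let $\tilde\xi$ be a simulated log-likelihood, $\tilde\theta_n$ its maximizer, and $\tilde\xi'$ the next simulated log-likelihood. Consider any subsequence along which $(\tilde\xi,\tilde\theta_n)$ satisfies an LDP with a good rate function $J$. Then $J(\xi,\theta)=\infty$ unless $\theta\in M(\xi)$. By Lemma 1 and (5), the triple satisfies the LDP with good rate function $J(\xi,\theta)+K(\xi',\theta)$.

The rate function $v$ of $\tilde\xi$ is also that of $\tilde\xi'$. Thus

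$$v(\xi')=\min_\theta J(\xi',\theta)=\min_{\xi,\theta}\{J(\xi,\theta)+K(\xi',\theta)\}.$$

The last expression is $\Lambda^*$ plus a finite Lipschitz function. So $v$ is finite exactly on $\Xi$, and

$$\zeta=G-v$$

is continuous there.

For each $\xi\in\Xi$ select $\theta(\xi)\in M(\xi)$ with $J(\xi,\theta(\xi))=v(\xi)$. Define

$$C(\xi,\xi')=\inf\sum_{i=1}^pK(\xi_i,\theta(\xi_{i-1})),$$

where the infimum is over paths $\xi=\xi_0,\dots,\xi_p=\xi'$ in $\Xi$ with $p\ge1$. This cost satisfies the triangle inequality, the function $C(\xi,\cdot)-\Lambda^*$ is Lipschitz, and

$$v(\xi')\le v(\xi)+C(\xi,\xi'). \tag{7}$$

By Lemma 2, $C(\omega,\omega)=0$ for every well $\omega$.

A stationary chain enters a set as often as it leaves it. This gives our first estimate.

**Lemma 4.** *Let $O$ be a non-empty union of $s$-basins, and let $z(O)$ be the maximum of $\zeta$ over the wells in $O$. If $\xi\in\Xi\setminus O$ and $\xi'\in O$, then*

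$$v(\xi)+C(\xi,\xi')\ge s-z(O).$$

**Proof.** Let $t<s$, $\xi\in\Xi\setminus O_t$ and $\xi'\in O_t$. We first show that there are $\xi_1\in O_t$ and $\theta_1\in M(\xi_1)$ with

$$v(\xi)+K(\xi',\theta(\xi))\ge t-\zeta(\xi_1)+K(\xi_1,\theta_1). \tag{8}$$

Let $U$ be the open $\delta$-neighbourhood of $O_t$, where $\delta<\operatorname{dist}(\xi,O_t)$. The events $\{\tilde\xi\notin U,\ \tilde\xi'\in U\}$ and $\{\tilde\xi\in U,\ \tilde\xi'\notin U\}$ have equal probability. Apply the LDP lower bound to the first and the upper bound to the second. This gives $\xi_\delta\in\bar U$, $\theta_\delta\in M(\xi_\delta)$ and $\xi'_\delta\notin U$ such that $J(\xi_\delta,\theta_\delta)+K(\xi'_\delta,\theta_\delta)$ is at most the left-hand side of (8).

Along some sequence $\delta\to0$, the pairs $(\xi_\delta,\theta_\delta)$ converge to a pair with $\xi_1\in O_t$ and $\theta_1\in M(\xi_1)\subset\Theta_O$. Eventually $\theta_\delta\in\Theta_O$. Then $H(\xi'_\delta,\theta_\delta)>t$, since otherwise $\xi'_\delta$ would belong to $O_t$. By lower semicontinuity, the left-hand side of (8) is at least $v(\xi_1)+t-D(\theta_1)$, which equals the right-hand side.

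Next we show that $\zeta\le z(O)$ on $O$. Let $\xi$ maximize $\zeta$ on a non-empty set $O_{t_0}$. If $\xi$ is not critical, then $\xi'=Q_{\theta(\xi)}$ lies in $O$ and $G(\xi')<G(\xi)$. For $t$ strictly between these two values, (8) gives

$$K(\xi_1,\theta_1)+\{\zeta(\xi)-\zeta(\xi_1)\}\le G(\xi)-t.$$

Both terms on the left are non-negative. Letting $t\uparrow G(\xi)$ and taking a cluster point, we obtain a critical maximizer of $\zeta$ on $O_{t_0}$. Lemma 3 therefore applies to $\zeta$, and the claim follows.

Finally, any path from $\Xi\setminus O$ to $O$ has a step that enters $O$ from outside. Apply (8) to that step with $t$ close to $s$, and apply (7) to the preceding part of the path. □

The second estimate bounds the cost of climbing out of a well. We follow a damped EM iteration downhill, as in the mean dynamics of the algorithm of Delyon *et al.* (1999), and retrace it in long jumps.

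**Lemma 5.** *For every point $\xi$ of an $s$-basin $O$ there is a well $\omega\in O$ with*

$$C(\omega,\xi)\le e\{G(\xi)-G(\omega)\}.$$

**Proof.** Fix an integer $p\ge2$, and put $\alpha=1-1/p$ and $e_p=\alpha^{-p}$. Starting from $\xi_0=\xi$, define

$$\xi_i=\alpha\xi_{i-1}+(1-\alpha)Q_{\theta(\xi_{i-1})},\qquad K_i=K(\xi_i,\theta(\xi_i)).$$

By (4), for every $\theta$,

$$K(\xi_i,\theta)=\alpha K(\xi_{i-1},\theta)+(1-\alpha)K(Q_{\theta(\xi_{i-1})},\theta)-\Delta_i, \tag{9}$$

where $\Delta_i\ge0$ is the gap in Jensen's inequality for $\Lambda^*$. It does not depend on $\theta$.

Taking $\theta=\theta(\xi_{i-1})$ shows that $\xi_i\in O$ and

$$G(\xi_i)\le G(\xi_{i-1})-K_{i-1}/p-\Delta_i. \tag{10}$$

Equation (9) also gives $K(\xi_{i-1},\theta)\le\alpha^{-1}\{K(\xi_i,\theta)+\Delta_i\}$. Hence, for $i<j\le i+p$,

$$K(\xi_i,\theta(\xi_j))\le e_p\Big(K_j+\sum_{i<l\le j}\Delta_l\Big).$$

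Go from $\xi_q$ back to $\xi_0$ through the intermediate indices in one residue class modulo $p$. Averaging the resulting bounds over the $p$ classes and using (10), we get

$$C(\xi_q,\xi_0)\le e_p\{K_q+G(\xi_0)-G(\xi_q)\}.$$

Now put

$$\varphi(\xi)=\min_\omega\{e_pG(\omega)+C(\omega,\xi)\}-e_pG(\xi),$$

with the minimum over the wells in $O$. Then $\varphi+(e_p-1)\Lambda^*$ is continuous, and $\varphi(\xi_0)\le\varphi(\xi_q)+e_pK_q$. By (10), $K_q\to0$. Any cluster point of $(\xi_q)$ is therefore critical, and it meets the hypothesis of Lemma 3. Since $\varphi\le0$ at the wells in $O$, we conclude that $\varphi\le0$ on $O$. There are finitely many wells, so we may let $p\to\infty$. □

**Lemma 6.** *Divide the wells into two non-empty sets $A$ and $B$, with $Q_0\in A$, and put $z_A=\max_A\zeta$. There is an $S>0$ such that*

$$v(\omega)+rG(\omega)\ge S-z_A\quad\text{for all }\omega\in B, \tag{11}$$

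$$v(\omega)+e\{S-G(\omega)\}\ge S-z_A\quad\text{for some }\omega\in B. \tag{12}$$

**Proof.** Let $S$ be the supremum of the levels $s$ at which no $s$-basin meets both $A$ and $B$. It is at least $\min_BG>0$. It is finite because $\{H(\cdot,\theta_0)<s\}$ contains all wells for large $s$. No $S$-basin meets both sets, since a connecting chain involves only finitely many strict inequalities.

Let $O_A$ and $O_B$ be the unions of the $S$-basins that meet $A$ and $B$, respectively. They partition $\{G<S\}$. For $\omega\in B$, (6) gives $C(\omega,Q_0)\le rG(\omega)$. So (11) follows from Lemma 4 applied to $O_A$.

We claim that the closures of $O_A$ and $O_B$ intersect. A point with $G=S$ lies in the closure of $\{G<S\}$ if and only if it is not a well. If the claim were false, $A\cup\bar O_A$ and $B\cup\bar O_B$ would thus be disjoint compact sets covering $\{G\le S\}$. Disjoint open neighbourhoods of them would cover $\{G\le s\}$ for some $s>S$. Basins are connected, so this contradicts the definition of $S$.

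Let $\xi^*$ belong to both closures. Then $G(\xi^*)=S$, because basins are relatively open in $\{G<S\}$. Along any sequence in $\{G<S\}$ converging to $\xi^*$, lower semicontinuity forces $G\to S$. Hence $\Lambda^*$ and each $C(\omega,\cdot)$ converge to their values at $\xi^*$.

Approaching $\xi^*$ from $O_B$ and using Lemma 5, we find $\omega\in B$ with $C(\omega,\xi^*)\le e\{S-G(\omega)\}$. Approaching it from $O_A$ and using Lemma 4, we get $v(\omega)+C(\omega,\xi^*)\ge S-z_A$. This proves (12). □

### 3.2. Tightness and asymptotic normality

**Theorem 1.** *Suppose that Assumption A holds, that there are at most $k$ false maxima, and that the missing fraction is at most $\lambda<\lambda_k$. Put $\Sigma=I^{-1}F(\mathrm{Id}+F)^{-1}$. Then, for almost every $y$-sequence:*

*(i) $\pi_n(\Theta\setminus U)$ tends to zero exponentially fast for every neighbourhood $U$ of $\theta_0$;*

*(ii) given the data, $\sqrt n(\tilde\theta_n-\hat\theta_n)$ has bounded second moments and converges in distribution to $N(0,\Sigma)$.*

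*Unconditionally, $\sqrt n(\tilde\theta_n-\theta_0)$ converges in distribution to $N(0,I^{-1}+\Sigma)$. The same statements hold for the Monte Carlo and multiple chains estimators, with $\Sigma/m$ in place of $\Sigma$.*

**Proof.** (i) Every subsequence has a further subsequence of the kind considered in Section 3.1. Since $J$ is good and $M(Q_0)=\{\theta_0\}$, it is enough to show that $v$ vanishes only at $Q_0$.

Suppose first that $v(\omega^*)=0$ for a well $\omega^*\ne Q_0$, and put $c=rG(\omega^*)$. Start with $A=\{Q_0\}$, for which $z_A\le0$. As long as $\omega^*\notin A$, apply Lemma 6. Inequality (11) for $\omega^*$ gives

$$0<S\le z_A+c.$$

For the well $\omega$ in (12), inequalities (11) and (12) together give

$$\zeta(\omega)\le z_A-S+\min\Big\{\frac{G(\omega)}{1-\lambda},\ eS-(e-1)G(\omega)\Big\}\le z_A-S+\frac S\kappa .$$

The last step holds because the first entry of the minimum increases with $G(\omega)$, the second decreases, and both equal $S/\kappa$ where they cross. Adding $\omega$ to $A$ therefore multiplies $z_A+c$ by at most $1/\kappa$.

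After at most $k$ additions $A$ contains $\omega^*$. Since $\zeta(\omega^*)=G(\omega^*)$, we obtain

$$(1+r)G(\omega^*)\le\kappa^{-k}rG(\omega^*).$$

This says that $\kappa^k\le\lambda$, contrary to $\lambda<\lambda_k$.

Now suppose that $v(\xi)=0$ for some $\xi\ne Q_0$. The step $\xi'\mapsto Q_{\theta(\xi')}$ costs nothing and lowers $G$ by at least $K(\xi',\theta(\xi'))$. Its orbits therefore have critical cluster points, and Lemma 3 applies to $\varphi=-C(\xi,\cdot)$ on any set $\{G<s\}$. Applied at $Q_{\theta(\xi)}$, it gives a well $\omega$ with $C(\xi,\omega)=0$. By (7), $v(\omega)=0$, so $\omega=Q_0$. Choose $s>0$ below $G(\xi)$ and below the levels of all the other wells. Lemma 4 with $O=\{G<s\}$ then gives $0\ge s$, a contradiction.

(ii) Use the norm $|x|^2=x^{\mathrm T}Vx$, in which $F^{\mathrm T}=V^{-1}(V-I)$ has norm less than one. Let $T_n=\nabla\tilde\xi(\hat\theta_n)$, and let $\bar T_n(\theta)$ be its mean under $\tilde P_\theta$. For large $n$ the likelihood equation gives $\bar T_n(\hat\theta_n)=0$. By (3) and the uniform strong law, $T_n$ has variance $O(1/n)$ uniformly in $\theta$. For the same reasons the derivative

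$$\nabla\bar T_n(\theta)=\frac1n\sum_i\operatorname{cov}_\theta\{\nabla l_X(\hat\theta_n),\nabla l_X(\theta)\mid Y=y_i\}$$

tends to $V-I$ as $n\to\infty$ and $\theta\to\theta_0$.

Given $\varepsilon>0$, choose a small open ball $U'\subset\Theta$ about $\theta_0$, and then a much smaller ball $U$. Uniformly in $\theta\in U$, two things hold outside an event of probability $O(1/n)$. The next iterate $\theta'$ lies in $U'$, by Lemma 1. The Hessian of $\tilde\xi$ is within $\varepsilon$ of $-V$ throughout $U'$, by Chebyshev's inequality for $\nabla^2\tilde\xi(\theta_0)$ and for $n^{-1}\sum\bar l(\tilde X_i)$. Taylor's formula then gives

$$\theta'-\hat\theta_n=\tilde V^{-1}T_n,\qquad\|\tilde V-V\|\le\varepsilon. \tag{13}$$

For $\varepsilon$ and $U$ small enough it follows that

$$|\theta'-\hat\theta_n|\le a|\theta-\hat\theta_n|+b|T_n-\bar T_n(\theta)|$$

with constants $a<1$ and $b<\infty$. Let $x_n$ be the $L^2(\pi_n)$ norm of $\theta-\hat\theta_n$. Stationarity, part (i) and the boundedness of $\Theta$ give $x_n\le ax_n+O(n^{-1/2})$. This proves the moment bound, and hence tightness.

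The rest is Nielsen's argument. If $\theta=\hat\theta_n+u_n/\sqrt n$ with $u_n\to u$, then (13) and Lyapunov's central limit theorem give

$$\sqrt n(\theta'-\hat\theta_n)\to N(F^{\mathrm T}u,\ V^{-1}(V-I)V^{-1})$$

in distribution. When kernels converge continuously to a kernel with a unique stationary law, tight stationary laws converge to that law (Nielsen 2000, Corollary 1). Here the limiting autoregression has stationary law $N(0,\Sigma)$ (Nielsen 2000, equation (21)). The unconditional limit follows by taking characteristic functions.

The Monte Carlo version is the StEM algorithm with each $y_i$ repeated $m$ times. Empirical averages are unchanged, so the proof applies with $mn$ in place of $n$ for the simulations. The statement for multiple chains follows from their conditional independence. □

**Remark.** For $k=1$, the conclusion holds in every model satisfying Assumption A in which each observation is completely recorded with probability at least $0.39$, by a mechanism free of $\theta$. The remaining observations may be coarsened in any way.

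## 4. An example above the critical fraction

We now build a model in which the estimates of Section 3 are almost equalities. The false maxima lie in a row, each worse than the last. Crossing a barrier in the forward direction costs about its height, while crossing backwards costs about $e$ times the height on that side. The chain is thereby carried away from $\theta_0$. The mechanism resembles transport by state-dependent noise in physics (Büttiker 1987).

### 4.1. The model

Fix $k\ge1$ and $\lambda\in(\lambda_k,1)$, so that $\lambda>\kappa^k$. Choose $\gamma\in(1,1/\kappa)$ with $\lambda\gamma^{k-1}>\kappa$. Put $d_0=0$ and, for $1\le j\le k$,

$$g_j=\gamma^j,\qquad d_j=(1-\lambda)g_j,\qquad S_j=\kappa g_j,\qquad c_j=S_j-d_{j-1}.$$

Then $c_1=\kappa\gamma$ and $c_{j+1}=(\kappa\gamma-1+\lambda)g_j$. Hence there is an $\varepsilon>0$ with

$$c_1+3\varepsilon<\lambda g_k,\qquad c_{j+1}+3\varepsilon<\lambda g_j\quad(1\le j<k). \tag{14}$$

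For $w_*\in(0,\tfrac12)$ define

$$\sigma_j=\frac{\lambda g_j}{e\{1+\log(1/w_*)\}},\qquad\psi_j(w)=\int_w^1\frac{\sigma_j\,\mathrm dx}{\max(x,w_*)}.$$

Thus $d_j+\psi_j(0)=S_j$. Fix $w_*$ so small that

$$e\sigma_j\log\frac1{2w_*}>\lambda g_j-\frac\varepsilon2\qquad(1\le j\le k). \tag{15}$$

The last constant is a small $\eta>0$. Put

$$L=\eta^{-2},\qquad\tau=e^{-L},\qquad\mu_0=\tau,\qquad\mu_j=1-e^{-g_j}\quad(j\ge1).$$

Until $\eta$ is fixed in Section 4.3, the symbols $O$ and $o$ refer to $\eta\to0$. They are uniform in the parameter values and in the distributions $q$ that appear below.

Let $\Theta=[-\tfrac1{10},k+\tfrac1{10}]$ and $\theta_0=0$. An observation $Z=(Z_1,Z_2,Z_3)$ has law $p_\theta$ with independent components:

- $Z_1$ takes values in $\{*,0,1,\dots,k\}$ with probabilities $a_\theta(x)$;
- $Z_2$ is Bernoulli with mean $b_\theta$;
- $Z_3$ is Bernoulli with mean $(1+\eta\theta)/2$.

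Each observation is deleted independently with probability $\lambda$, and $X$ consists of $Z$ and the deletion indicator. So $D(\theta)=(1-\lambda)\mathrm{KL}(p_0\|p_\theta)$, and (2) is an equality. The component $Z_3$ makes the model identifiable, with positive Fisher information everywhere.

*The law of $Z_1$.* At $\theta=j$, the symbol $j$ has probability $\mu_j$ and every other numbered symbol has probability $\tau$. The symbol $*$ always takes the remaining mass. Divide $[j-1,j]$, called *stage $j$*, into five equal *phases*, and change $a_\theta$ as in Table 1. Each change is strictly monotone and $C^\infty$, with all derivatives zero at the ends of the phase. Outside $[0,k]$, $a_\theta$ is constant. In phase 5 we write

$$w(\theta)=L^{-1}\log\{1/a_\theta(j-1)\}. \tag{16}$$

Let $\beta_j$ be the point of phase 2 at which $a_\theta(j)=\eta/2$.

**Table 1.** Stage $j$ of the model

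| Phase | Change in $a_\theta$ | $D(\theta)$, up to $O(\eta)$ |
|---|---|---|
| 1 | none | rises from $d_{j-1}$ to $S_j+1$ |
| 2 | $a_\theta(j)$ rises from $\tau$ to $\eta$ | $S_j+1$ |
| 3 | none | falls from $S_j+1$ to $S_j$ |
| 4 | $a_\theta(j-1)$ rises from $\mu_{j-1}$ to $\mu_j+\tau-\eta$ | $S_j$ |
| 5 | $a_\theta(j-1)$ falls to $\tau$, with $a_\theta(j-1)+a_\theta(j)=\mu_j+\tau$ | $d_j+\psi_j(w(\theta))$ |

*The law of $Z_2$.* This rare event is used to give $D$ the shape in the last column. For $|\theta|\le\frac1{10}$ put $b_\theta=\eta(1-\theta)$. There $D=O(\eta)$, and $D'$ has the sign of $\theta$.

The contribution of $Z_1$ and $Z_3$ to $D$ is

$$D_{13}(\theta)=(1-\lambda)\log\{1/a_\theta(*)\}+O(\eta^2).$$

The values prescribed in Table 1, extended by $d_k$ for $\theta>k$, are at least $D_{13}-O(\eta)$. They are weakly monotone between consecutive points of

$$0<\beta_1<1<\beta_2<\dots<\beta_k<k.$$

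We can therefore continue $D$ from $[-\frac1{10},\frac1{10}]$ to a $C^\infty$ function with the following properties. It agrees with the prescribed values up to $O(\eta)$ and exceeds $D_{13}$ for $\theta>0$. Its derivative vanishes only at the listed points, with local minima at the integers and local maxima at the $\beta_j$.

For $\theta>0$, let $b_\theta\in(0,\eta)$ solve

$$(1-\lambda)\mathrm{KL}\{\mathrm{Ber}(\eta)\|\mathrm{Ber}(b_\theta)\}=D(\theta)-D_{13}(\theta).$$

The solution is unique, agrees with the earlier definition near zero, and is smooth by the inverse function theorem. The model now satisfies A1 and A2, and its false maxima are $1,\dots,k$. For small $\eta$ we have $D(1)<\dots<D(k)$.

### 4.2. The cost of a move

If the imputed observations have empirical distribution $q$, the limiting M-step minimizes

$$H(q,\theta)=D(\theta)+\lambda\,\mathrm{KL}(q\|p_\theta).$$

A *move* from $\theta$ to $\theta'$ is a distribution $q$ for which $\theta'$ minimizes $H(q,\cdot)$. Its *cost* is $\lambda\mathrm{KL}(q\|p_\theta)$, and it is *free* if $q=p_\theta$. Every move satisfies

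$$D(\theta')+\lambda\mathrm{KL}(q\|p_{\theta'})\le D(\theta)+\text{cost}, \tag{17}$$

and $D=O(1)$.

Let $q_1$ be the law of $Z_1$ under $q$, and put $\alpha=(1-\lambda)a_0+\lambda q_1$. Up to a term free of $\theta$,

$$H(q,\theta)=\sum_x\alpha(x)\log\frac1{a_\theta(x)}+\rho\,U(\theta)+O(\eta), \tag{18}$$

where

$$\rho=1+\frac{\lambda q(Z_2=1)}{(1-\lambda)\eta}\ge1,\qquad U(\theta)=(1-\lambda)\eta\log\frac\eta{b_\theta}=D(\theta)-D_{13}(\theta)+O(\eta).$$

We need two elementary bounds. For any event $E$,

$$\mathrm{KL}(q\|p)\ge q(E)\log\{1/p(E)\}-\log2. \tag{19}$$

Also, $\mathrm{KL}(q\|p)\ge tq(E)-p(E)e^t$ for $t\ge0$, by the variational formula for relative entropy. If $a_\theta(x)=\tau^w$ with $w\ge w_*$, the choice $t=wL-\log L$ gives

$$\lambda\mathrm{KL}(q\|p_\theta)\ge\{1-o(1)\}\,w\lambda Lq_1(x)-o(1). \tag{20}$$

Write $a_\theta[j]$ and $q_1[j]$ for the masses given to $\{j,\dots,k\}$.

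**Lemma 7.** *For $\eta$ small enough and $1\le j\le k$:*

*(i) every free move from a point $\theta\ge\beta_j$ ends to the right of $\beta_j$;*

*(ii) there is a $q$ with $\lambda\mathrm{KL}(q\|p_{j-1})<c_j+\varepsilon$ such that all minimizers of $H(q,\cdot)$ lie to the right of $\beta_j$;*

*(iii) the point $j$ has a neighbourhood from which every sequence of moves to $\{\theta\le\beta_j\}$ has total cost greater than $\lambda g_j-\varepsilon$.*

**Proof.** Phases refer to stage $j$ unless stated otherwise. Let $\theta^+$ be the right end of phase 3. Passing from any point of phase 2 to $\theta^+$ lowers $U$ by $1+O(\eta)$ and raises the sum in (18) by at most $O(\eta)$. So no move ends in phase 2. For (i) and (ii) it remains to exclude points $\theta'$ to the left of phase 2. At such points each of the symbols $j,\dots,k$ has probability $\tau$.

(i) We have $q_1[j]=a_\theta[j]\ge\eta/2$. By (19), $\mathrm{KL}(q\|p_{\theta'})\ge\eta L/2-O(1)$, which tends to infinity. This contradicts (17).

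(ii) Put $s=c_j+\varepsilon/2$. Obtain $q_1$ from the law of $Z_1$ at $\theta=j-1$ by moving mass $s/(\lambda L)$ from $*$ to $j$. Under $q$, let $Z_2=0$ and let $Z_3$ be an independent fair coin. Direct calculation gives

$$\lambda\mathrm{KL}(q\|p_{j-1})=s+o(1),\qquad H(q,\theta^+)=S_j+o(1).$$

For $\theta'$ to the left of phase 2, (20) gives $H(q,\theta')\ge D(\theta')+s-o(1)$. This is at least $S_j+\varepsilon/2-o(1)$ whenever $D(\theta')\ge d_{j-1}-O(\eta)$. That covers all such $\theta'$ if $j=1$. If $j\ge2$, it covers those from phase 2 of stage $j-1$ onwards. At the remaining points $a_{\theta'}(j-1)=\tau$ while $q_1(j-1)=\mu_{j-1}$, so $H(q,\theta')\to\infty$. Hence none of these points is a minimizer.

(iii) Extend $w$ from phase 5 by setting it equal to 0 on the left and to 1 on the right. Then (16) holds wherever $w>0$. Let $\bar w$ be $w$ truncated to $[w_*,\frac12]$. Consider a move with $\bar w(\theta')<\bar w(\theta)$ and cost at most $\lambda g_j$. Thus $w(\theta)>w_*$ and $w(\theta')<\frac12$.

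Suppose that $\theta'$ lies to the left of phase 5. Then $a_{\theta'}[j]\le\eta+k\tau$, so (17) and (19) give $q_1[j]=o(1)$. On the other hand, $a_\theta[j]\ge\mu_j-o(1)$. Comparing the two laws on this one event shows that

$$\text{cost}\ge\lambda\log\frac1{1-\mu_j}-o(1)=\lambda g_j-o(1).$$

Suppose instead that $\theta'$ lies in phase 5. Compare it with the point $\theta''$ of that phase at which $w(\theta'')=w(\theta')+\sqrt\eta$. At $\theta''$ the probability of $j$ is larger, that of $j-1$ is smaller by the factor $e^{-L\sqrt\eta}$, and the other probabilities of $Z_1$ are the same. Also

$$U(\theta')-U(\theta'')\ge\frac{\sigma_j\sqrt\eta}{\bar w(\theta')+\sqrt\eta}-O(\eta)>0.$$

Since $\theta'$ is a minimizer and $\rho\ge1$, (18) implies that

$$L\alpha(j-1)\ge\sigma_j/\bar w(\theta')-o(1).$$

Here $\alpha(j-1)=\lambda q_1(j-1)+(1-\lambda)\tau$. By (20) and the inequality $x\ge e\log x$,

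$$\text{cost}\ge\{1-o(1)\}\,\sigma_j\frac{\bar w(\theta)}{\bar w(\theta')}\ge\{1-o(1)\}\,e\sigma_j\log\frac{\bar w(\theta)}{\bar w(\theta')}. \tag{21}$$

A sequence of moves from the neighbourhood $\{w>\frac12\}$ of $j$ to $\{\theta\le\beta_j\}$ takes $\bar w$ from $\frac12$ to $w_*$. Either one of its moves costs at least $\lambda g_j-o(1)$, or (21) holds for every move that lowers $\bar w$. In the second case, sum (21) and use (15). □

### 4.3. Inconsistency

**Theorem 2.** *Let $k\ge1$ and $\lambda_k<\lambda<1$. There is an identifiable $C^\infty$ one-parameter model on a finite sample space, with positive probabilities and positive Fisher information, that has the following properties when observations are deleted independently with probability $\lambda$.*

*(i) Assumption A holds, (2) is an equality, and there are exactly $k$ false maxima.*

*(ii) Let $\theta^*$ be the false maximum of lowest limiting likelihood. For almost every $y$-sequence, the $\pi_n$-mass outside any neighbourhood of $\theta^*$ tends to zero exponentially fast.*

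*The mean of $\pi_n$, the Monte Carlo estimator and the multiple chains estimator also converge in probability to $\theta^*$.*

**Proof.** Fix $\eta$ as in Lemma 7, so that $\theta^*=k$. From now on, limits are as $n\to\infty$.

A fixed point minimizes $D+\lambda\mathrm{KL}(p_\theta\|p_\cdot)$. It cannot be an endpoint of $\Theta$, where $D$ has a strictly negative inward derivative. So it is a zero of $D'$, and it is not one of the $\beta_j$ by Lemma 7(i). All fixed points thus lie in $\{0,\dots,k\}$, which completes the proof of (i).

Almost surely the deleted proportion tends to $\lambda$ and the observed empirical distribution tends to $p_0$. Up to a term free of $\theta$, the M-step criterion then converges to $H(q,\theta)$ uniformly in $(q,\theta)$. There are polynomially many possible $q$, and each has probability $\exp[-n\{\lambda\mathrm{KL}(q\|p_\theta)+o(1)\}]$. By compactness, the following two bounds hold uniformly in the starting point and for every tie-breaking rule.

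(a) A closed set of paths of a fixed length has probability at most $e^{-nc}$ for large $n$, whenever $c$ is below the least total cost of a sequence of moves in the set. This least cost is attained if it is finite.

(b) If an open set contains all minimizers of $H(q,\cdot)$, it is reached from $\theta$ in one step with probability at least $\exp[-n\{\lambda\mathrm{KL}(q\|p_\theta)+o(1)\}]$.

Let $\mathcal N_j$ be the component of $\{D\le D(j)+\delta\}$ containing $j$, and let $\mathcal N$ be the union of $\mathcal N_0,\dots,\mathcal N_k$. Take $\delta>0$ so small that these intervals contain none of the $\beta_i$, that Lemma 7(iii) applies on $\mathcal N_j$, and that the cost bound in Lemma 7(ii) holds throughout $\mathcal N_{j-1}$.

By (17), a free move from a point that is not fixed lowers $D$ strictly. By compactness there is a $\delta'>0$ such that every move of cost at most $\delta'$ from outside the interior of $\mathcal N$ lowers $D$ by at least $\delta'$. Using (17) again, every move from such a point satisfies

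$$D(\theta')-D(\theta)\le2\,\text{cost}-\delta'.$$

So long paths that avoid $\mathcal N$ are expensive. By (a), there is a $T$ such that, from any start, the chain avoids $\mathcal N$ at all times $1,\dots,T$ with probability at most $e^{-n(\lambda g_k+1)}$.

Now watch the chain only when it is in $\mathcal N$. The restriction of $\pi_n$ to $\mathcal N$ is invariant for the watched chain. By (a) and Lemma 7(iii), for large $n$ the watched chain goes from $\mathcal N_i$ to an interval of lower index with probability at most $e^{-n(\lambda g_i-\varepsilon)}$.

It goes from $\mathcal N_{j-1}$ to an interval of index at least $j$ with probability at least $e^{-n(c_j+\varepsilon)}$. To see this, use (b) and Lemma 7(ii) to pass $\beta_j$ in one step. By (a) and Lemma 7(i), the chain then stays beyond $\beta_j$ for $T$ steps, and meets $\mathcal N$, with probability tending to one.

Put $x_i=\pi_n(\mathcal N_i)e^{-n(\lambda g_i-\varepsilon)}$ for $i\ge1$. Balancing the flow between the indices below $j$ and the others gives

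$$\pi_n(\mathcal N_{j-1})\,e^{-n(c_j+\varepsilon)}\le\sum_{i\ge j}x_i\qquad(1\le j\le k). \tag{22}$$

By (14), $x_{j-1}\le e^{-n\varepsilon}\sum_{i\ge j}x_i$ for $j\ge2$. Hence, for large $n$,

$$\sum_{i\ge1}x_i\le2x_k\le2e^{-n(\lambda g_k-\varepsilon)}.$$

Since $c_j+3\varepsilon<\lambda g_k$ for every $j$, (22) now gives $\pi_n(\mathcal N_i)\le2e^{-n\varepsilon}$ for all $i<k$.

Consider $T$ steps of the stationary chain. Except with exponentially small probability, they include a visit to $\mathcal N$ and no visit to any $\mathcal N_i$ with $i<k$. Free moves do not leave $\mathcal N_k$, by Lemma 7(i) and (17). By (a), the final point therefore lies in any given neighbourhood of $\mathcal N_k$, again up to an exponentially small probability. As $\delta$ can be arbitrarily small, (ii) follows.

For the Monte Carlo version, (a) and (b) hold with $mn$ in place of $n$. The statements on the mean and on multiple chains follow from (ii) and the boundedness of $\Theta$. □

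**Remark.** Given any $\lambda\in(0,1)$, Theorem 2 applies for all sufficiently large $k$. In this model the local fraction of missing information equals $\lambda$ at every parameter value. With $\lambda=0.01$, the local theory thus predicts an increase in variance of less than 1%, while the estimator is in fact inconsistent.

## 5. Multiple maximizations

Theorems 1 and 2 give the same threshold for two of the three estimators in Section 1.1. The third behaves differently, because an average of good parameter values can be a bad one.

**Theorem 3.** *Let $0<\lambda<1$ and $m\ge2$. There is an identifiable $C^\infty$ two-parameter model on a finite sample space, with observations deleted independently with probability $\lambda$, that satisfies Assumption A, has exactly one false maximum, and has the following property. For almost every $y$-sequence, the stationary law of the multiple maximization algorithm gives exponentially small mass to a fixed neighbourhood of $\theta_0$.*

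**Proof.** Take the model of Section 4.1 with $k=1$, $g_1=1$ and $w_*=\frac14$. Neither its construction nor the proof of Lemma 7(i) uses (14) or (15), so both are valid for every $\lambda$. Rescale its parameter affinely to $\vartheta\in[0,1]$. Let $\beta\in(0,1)$ be the image of $\beta_1$, which lies to the right of the true value. By Lemma 7(i) and bound (a), there is a $c>0$ such that, from any $\vartheta\ge\beta$, a completed sample has a maximizer in $[0,\beta]$ with probability at most $e^{-cn}$.

Add to $Z$ an independent Bernoulli component with mean $(1+\varepsilon u)/2$. Here $0<\varepsilon\le\lambda/4$ is a constant, and $u\in[-1,1]$ is a second parameter with true value 0. The likelihood factorizes. So there is still exactly one false maximum, there are finitely many fixed points, and $c$ does not depend on $\varepsilon$.

For $\delta>0$, parametrize the model by

$$\theta=(\theta^{(1)},\theta^{(2)})=\big((1-\vartheta)u^2+\vartheta(1+\delta),\ u\big).$$

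This is a diffeomorphism onto the compact convex set

$$\Theta=\{|\theta^{(2)}|\le1,\ (\theta^{(2)})^2\le\theta^{(1)}\le1+\delta\},$$

and Assumption A holds. The set

$$\mathcal T=\{\vartheta\ge\beta\}=\{\theta\in\Theta:\theta^{(1)}\ge(1-\beta)(\theta^{(2)})^2+\beta(1+\delta)\}$$

is closed and convex, and it does not contain $\theta_0$. By convexity, the chain leaves $\mathcal T$ in one step with probability at most $me^{-cn}$.

Suppose that one of the $m$ maximizers has $u=1$ and the others have $u=-1$. Each then has $\theta^{(1)}\ge1$. Their average has $\theta^{(1)}\ge1$ and $|\theta^{(2)}|=1-2/m$. At the average, therefore,

$$\vartheta\ge\frac{1-(1-2/m)^2}{1+\delta-(1-2/m)^2}.$$

Fix $\delta$ so small that the right-hand side exceeds $\beta$.

For large $n$, a maximizer has $u=\pm1$ if the imputed mean of the new component is close to $\frac12\pm\varepsilon/\lambda$. From any current value this has probability at least $e^{-nb\varepsilon^2}$, where $b$ depends only on $\lambda$. So the chain enters $\mathcal T$ from anywhere with probability at least $e^{-nmb\varepsilon^2}$.

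Balancing the two flows shows that the stationary mass of $\Theta\setminus\mathcal T$ is at most $m\exp\{-n(c-mb\varepsilon^2)\}$. It remains to choose $\varepsilon$ with $mb\varepsilon^2<c$. □

**Remark.** If $\lambda<\lambda_1$, Theorem 1 applies to this model. The Monte Carlo and multiple chains estimators are then asymptotically normal, while the multiple maximization estimator is inconsistent. Nielsen's equivalence of the three therefore needs tightness to be checked separately for multiple maximization.

## 6. Concluding remarks

### 6.1. Scope of the results

Theorems 1 and 2 leave only the boundary value $\lambda=\lambda_k$ undecided within the class of models considered. That class is restricted by the compactness and exponential moments in A1. It excludes, for instance, continuous normal observations with unknown variance.

The examples are designed to be extremal, and we do not claim that familiar models come close to the threshold. All the results concern the stationary distribution, as in Nielsen (2000). Leaving a stable maximum takes a time exponential in $n$, so a short run started near $\theta_0$ will not show the behaviour in Theorem 2. In that model it is running the chain to equilibrium that destroys a good estimate.

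### 6.2. Conclusion

Under Assumption A, the tightness hypothesis in Nielsen's theorem can be replaced by a bound on the missing fraction and a count of the false maxima. The condition $\lambda<\{1-(1-1/e)\lambda\}^k$ is sufficient, and for $k\ge1$ no larger threshold is. Without a bound on the number of false maxima, no positive fraction of missing data guarantees even consistency.

## References

Azizian, W., Iutzeler, F., Malick, J. and Mertikopoulos, P. (2024) What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.

Barzilai, D. and Shamir, O. (2025) When models don't collapse: On the consistency of iterative MLE. arXiv:2505.19046.

Bertrand, Q., Bose, A.J., Duplessis, A., Jiralerspong, M. and Gidel, G. (2024) On the stability of iterative retraining of generative models on their own data. *International Conference on Learning Representations*. arXiv:2310.00429.

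Büttiker, M. (1987) Transport as a consequence of state-dependent diffusion. *Z. Phys. B*, **68**, 161–167.

Celeux, G. and Diebolt, J. (1985) The SEM algorithm: A probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Comput. Statist. Quart.*, **2**, 73–82.

Celeux, G. and Diebolt, J. (1993) Asymptotic properties of a stochastic EM algorithm for estimating mixing proportions. *Comm. Statist. Stochastic Models*, **9**, 599–613.

Chan, K.S. and Ledolter, J. (1995) Monte Carlo EM estimation for time series models involving counts. *J. Amer. Statist. Assoc.*, **90**, 242–252.

Delyon, B., Lavielle, M. and Moulines, E. (1999) Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.*, **27**, 94–128.

Dembo, A. and Zeitouni, O. (1998) *Large Deviations Techniques and Applications*, 2nd edn. New York: Springer-Verlag.

Freidlin, M.I. and Wentzell, A.D. (1998) *Random Perturbations of Dynamical Systems*, 2nd edn. New York: Springer-Verlag.

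Ip, E.H. (2002) On single versus multiple imputation for a class of stochastic algorithms estimating maximum likelihood. *Comput. Statist.*, **17**, 517–524.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J. and Jordan, M.I. (2016) Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *Advances in Neural Information Processing Systems*, **29**.

Kifer, Y. (1990) A discrete-time version of the Wentzell–Freidlin theory. *Ann. Probab.*, **18**, 1676–1692.

Neal, R.M. and Hinton, G.E. (1998) A view of the EM algorithm that justifies incremental, sparse, and other variants. In M.I. Jordan (ed.), *Learning in Graphical Models*. Dordrecht: Kluwer.

Nielsen, S.F. (2000) The stochastic EM algorithm: Estimation and asymptotic results. *Bernoulli*, **6**, 457–489.
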